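\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,natbib,hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inpr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}[1]{\mathfrak{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Strong Consistency for Riemannian Autoregressive Processes without Convexity or Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
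The Riemannian autoregressive model of Abuqrais and Pigoli has a reference point $\mu$ and a coefficient $\phi$. Strongly consistent estimators of the pair are known when the process is stationary, the curvature is bounded and, except on Hadamard manifolds, the data lie in a convex ball of less than half the injectivity radius. This paper goes beyond all three restrictions. On any complete manifold, both parameters are estimated consistently for $0<\abs{\phi}<1$ when the data lie in a ball about $\mu$ of any radius below the injectivity radius, even if $\mu$ is not their Fréchet mean. On any Hadamard manifold, one procedure estimates every real $\phi$, and estimates $\mu$ at the Euclidean rate whenever $\phi<1$. At $\phi=1$, with nonsingular noise, $\mu$ can be estimated if and only if the manifold has no Euclidean factor. For $\phi>1$, no consistent estimator of $\mu$ exists on a non-flat symmetric Hadamard manifold. In particular, the reference point in hyperbolic space can be estimated exactly when $\phi\le 1$.
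\end{abstract}

\section{Introduction}
The coefficient of a classical autoregression can be estimated whether the process is stable, has a unit root or explodes; see \cite{anderson} and \cite{laiwei}. Many time series, such as those of directions, covariance matrices or probability distributions, take values in a curved space instead. An autoregression for such data can be written in a tangent space, an idea that appears in \cite{xavier}. If the point of tangency is unknown, then so are the coordinates in which the dynamics are linear, and the classical theory does not apply.

\cite{ap} introduced the Riemannian autoregressive (R-AR) model
\begin{equation*}
\log_\mu X_k=\phi\log_\mu X_{k-1}+\varepsilon_k
\end{equation*}
on a complete Riemannian manifold $M$. They estimate $\mu$ by the sample Fréchet mean $\mu_n$, and $\phi$ by the least squares coefficient $\phi_n$ computed in $T_{\mu_n}M$. Their main result (Theorems 4.4 and 4.6) is that $(\mu_n,\phi_n)\to(\mu,\phi)$ almost surely. It assumes that the process is stationary with $\abs\phi<1$, that the curvature lies between two constants $K_L$ and $K_U$, and that the invariant law is supported in a ball about $\mu$ of radius
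\begin{equation}\label{eq:small}
r^*<\tfrac12\min\{\inj M,\pi/\sqrt{K_U}\}.
\end{equation}
Here $\pi/\sqrt{K_U}=\infty$ if $K_U\le0$, and \eqref{eq:small} is waived on Hadamard manifolds. For $\abs\phi>1$ they estimate only $\abs\phi$, and they leave the estimation of $\mu$ as an open problem. No estimator is analysed at $\phi=\pm1$.

Other work gives finer information on Fréchet means of dependent data. \cite{jaffe} proves general ergodic theorems, and \cite{bulte} obtain a root-$n$ rate in a contractive geodesic autoregression. \cite{abuqrais} proves central limit theorems for stationary ergodic Markov chains with a unique Fréchet mean. \cite{rico} allow an arbitrary joint law and bound the risk of the sample Fréchet mean as an estimator of the Fréchet mean of the average marginal. To our knowledge, it has not been determined whether $(\mu,\phi)$ can be recovered when $\mu$ is not a Fréchet mean, or when $\abs\phi\ge1$.

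This article makes three contributions. The first concerns $\abs\phi<1$ on an arbitrary complete manifold. We show that $(\mu_n,\phi_n)$ is strongly consistent, from any initial law, as soon as $\mu$ is the unique Fréchet mean of the invariant law (Theorem~\ref{thm:plugin}). Without \eqref{eq:small} this can fail, and $\phi_n$ can even converge to a number of the wrong sign. We therefore construct an estimator that is consistent for every radius below $\inj M$ and every $\phi\neq0$ (Theorem~\ref{thm:stable}). Neither of these two conditions can be dropped.

The second contribution concerns Hadamard manifolds, with no lower bound on the curvature. We give one procedure that estimates every real $\phi$, and that estimates $\mu$ for every $\phi<1$ (Theorem~\ref{thm:hadamard}). It also estimates $\mu$ at $\phi=1$, provided that the noise covariance is nonsingular and $M$ has no Euclidean factor.

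The third contribution is negative. If $\phi>1$ and $M$ is a non-flat symmetric Hadamard manifold, then every estimator of $\mu$ is inconsistent at almost every $\mu$, even when $\phi$ is known and the noise is standard Gaussian (Theorem~\ref{thm:impossible}). This settles the open problem of \cite{ap} on symmetric Hadamard manifolds, which include the hyperbolic plane used in their application. For three standard spaces, the existence of a consistent estimator of $\mu$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\phi<1$ & $\phi=1$ & $\phi>1$\\
\midrule
Euclidean space & yes & no & yes\\
Hyperbolic space & yes & yes & no\\
Positive-definite matrices, affine-invariant metric & yes & no & no\\
\bottomrule
\end{tabular}
\end{center}

Section 2 states the published results that we use. Section 3 recalls the model, proves that it is identifiable in the stable case and defines the estimators. The main theorems are in Section 4, examples are in Section 5, and Section 6 lists what remains open. Auxiliary lemmas are proved in the appendix.

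\section{Geometric and Probabilistic Background}

\subsection{Riemannian manifolds}
Throughout, $M$ is a complete connected finite-dimensional Riemannian manifold, with distance $d$, open balls $B_p(r)$ and global injectivity radius $\inj M$. We write $\log_px$ for a measurably chosen shortest vector $v$ with $\exp_pv=x$. On the set $\{d(p,x)<\inj M\}$ this vector is unique and depends smoothly on $(p,x)$.

A Hadamard manifold is one that is also simply connected and nonpositively curved. It has the following properties; see \cite{eo}, \cite{bgs} and \cite{bh}.
\begin{enumerate}
\item[(G1)] Each $\exp_p$ is a diffeomorphism and $\log_p$ is $1$-Lipschitz. The function $d(\cdot,x)$ is convex. The function $p\mapsto\frac12d^2(p,x)$ has gradient $-\log_px$, and its Hessian is at least the identity.
\item[(G2)] Let $\overline M=M\cup\partial M$ be the compactification by endpoints of rays. The map
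\begin{equation*}
u_p(x)=\frac{\log_px}{1+d(p,x)}
\end{equation*}
extends continuously to $M\times\overline M$, and each $u_p$ is a homeomorphism of $\overline M$ onto the closed unit ball of $T_pM$.
\item[(G3)] For fixed $\mu$, the function $d(p,x)-d(\mu,x)$ extends continuously to $M\times\overline M$. Its value at the endpoint of the ray $t\mapsto\exp_\mu(t\theta)$, $\norm\theta=1$, is the Busemann function $b_\theta(p)$. This function is $C^1$ in $p$, and $-\operatorname{grad}b_\theta(p)$ is the direction of the ray from $p$ with the same endpoint.
\item[(G4)] Two geodesic lines are called parallel if they stay at bounded distance. Distinct parallel lines bound a totally geodesic flat strip. If every point lies on a line parallel to a given one, then $M$ has a \emph{Euclidean factor}, that is, $M$ is isometric to a product $\R\times M'$.
\end{enumerate}
If $q$ minimises $\frac12\sum_kw_kd^2(\cdot,x_k)$, where $w_k\ge0$ and $\sum_k w_k=1$, then
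\begin{equation}\label{eq:bary}
d(q,\mu)\le\Big\lVert\sum_kw_k\log_\mu x_k\Big\rVert\qquad\text{for every }\mu\in M.
\end{equation}
Indeed, along the unit-speed geodesic from $\mu$ to $q$, the derivative of the objective ends at zero and, by (G1), increases by at least $d(q,\mu)$.

\subsection{Symmetric spaces}\label{sec:sym}
This subsection is needed only in Section~\ref{sec:negative}. The facts are from \cite{helgason78,helgason84}. Write a symmetric Hadamard manifold as $M=G/K$. Here $G$ is the product of the translation group of the maximal Euclidean factor and the identity component of the isometry group of the remaining factor, and $K$ is the stabiliser of a point $o$. The group $G$ is unimodular and $K$ is compact. In the Cartan decomposition $\mf g=\mf k\oplus\mf p$ we have $\mf p=T_oM$ and $\exp_oy=e^yo$, and $K$ acts orthogonally on $\mf p$ by $\Ad$.

Let $\mf a\subset\mf p$ be maximal abelian, with centraliser $\mf m$ in $\mf k$ and restricted root spaces $\mf g_\alpha$, where $\mf g_0=\mf m\oplus\mf a$. Roots exist if and only if $M$ is not flat. Fix an open Weyl chamber $\mf a^+$, and put $\mf n=\bigoplus_{\alpha>0}\mf g_\alpha$ and $N=e^{\mf n}$.
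\begin{enumerate}
\item[(S1)] The Iwasawa map $(\kappa,a,\nu)\mapsto\kappa e^a\nu$ is a diffeomorphism $K\times\mf a\times N\to G$.
\item[(S2)] The map $(\kappa,H)\mapsto\Ad(\kappa)H$ from $K\times\mf a^+$ to $\mf p$ is a submersion. It carries a measure with positive density to Lebesgue measure.
\item[(S3)] The Jacobian of $\exp_o$ at $y$ is $J(y)=\prod_i(\sinh l_i/l_i)^{1/2}$, where the $l_i$ are the eigenvalues of $\operatorname{ad}y$ on $\mf g$ and $\sinh 0/0=1$. The operators $\operatorname{ad}y$, $y\in\mf p$, are symmetric for a fixed inner product.
\end{enumerate}

\subsection{Limit theorems}
We use three probabilistic results besides the standard laws of large numbers and moment inequalities.
\begin{enumerate}
\item[(P1)] If $\xi_j$ are i.i.d.\ non-constant real random variables, then
\begin{equation*}
\sup_aP(\abs{\xi_1+\dots+\xi_k-a}\le x)\le C(1+x)k^{-1/2}
\end{equation*}
for all $x\geq0$ and $k\geq1$ \citep{petrov}.
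\item[(P2)] If $\xi_j$ are i.i.d.\ centred random vectors with covariance $\Sigma$, and $h_n=\sum_{k\le n}1/k$, then almost surely
\begin{equation*}
\frac1{h_n}\sum_{k=1}^n\frac1k\,\delta_{(\xi_1+\dots+\xi_k)/\sqrt k}\longrightarrow \mathcal N(0,\Sigma)\quad\text{weakly}.
\end{equation*}
This is the almost sure central limit theorem \citep{lacey}, applied to a countable dense set of linear functionals.
\item[(P3)] Let $\Gamma,\Gamma'$ be probability measures on a sequence space, and let $\Gamma'$ have density $L_n$ with respect to $\Gamma$ on the coordinates up to $n$. Then $L_n\to L_\infty$ $\Gamma$-a.s., and $L_\infty\,d\Gamma$ is the absolutely continuous part of $\Gamma'$ \citep[Section 4.3]{durrett}. In particular, $\Gamma\ll\Gamma'$ if $L_\infty>0$ $\Gamma$-a.s.
\end{enumerate}

\section{Riemannian autoregression}

\subsection{Definition and basic properties}
The following is the model of \cite{ap}, without their moment condition on the initial value.

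\begin{definition}
Let $\mu\in M$ and $\phi\in\R$. Let $(\varepsilon_k)_{k\ge1}$ be i.i.d.\ in $T_\mu M$ with law $\eta$, where $E\varepsilon_1=0$ and $0<E\norm{\varepsilon_1}^2<\infty$. Let $Y_0$ be a random vector in $T_\mu M$ independent of the noise, and set
\begin{equation*}
Y_k=\phi Y_{k-1}+\varepsilon_k,\qquad X_k=\exp_\mu Y_k.
\end{equation*}
We call $(X_k)_{k\ge0}$ an R-AR$(\mu,\phi)$ process of radius $r$ if $r\le\inj M$ and $\norm{Y_k}<r$ a.s.\ for all $k$. The value $r=\infty$ is allowed when $\inj M=\infty$.
\end{definition}

A finite radius forces $\abs\phi<1$, since otherwise the variance of $Y_k$ is unbounded. When $\abs\phi<1$, extend the noise to all integer indices and put
\begin{equation*}
Y_k^*=\sum_{j\ge0}\phi^j\varepsilon_{k-j},\qquad X_k^*=\exp_\mu Y_k^*.
\end{equation*}
Let $\rho$ be the law of $Y_0^*$, which is centred. The law $\lambda$ of $X_0^*$ is the invariant law. The next two lemmas describe the paths for $\abs\phi<1$ and for $\abs\phi\ge1$.

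\begin{lemma}\label{lem:stable}
Let $\abs\phi<1$. Then $\norm{Y_0^*}<r$ a.s. Moreover, the following statements hold on a single event of probability one.
\begin{enumerate}
\item We have $\frac1n\sum_{k=1}^nf(X_{k-1},X_k)\to Ef(X_0^*,X_1^*)$ for every Borel function $f$ that has at most quadratic growth and is almost surely continuous at $(X_0^*,X_1^*)$.
\item If $p_n\to p$ and $\lambda(B_p(\inj M))=1$, then
\begin{equation*}
\frac1n\sum_{k=0}^n\norm{\tau_n\log_{p_n}X_k-\log_pX_k}^2\to0,
\end{equation*}
where $\tau_n$ is parallel transport along a shortest geodesic from $p_n$ to $p$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:unstable}
Let $\abs\phi\ge1$. Almost surely $\norm{\varepsilon_k}=o(\sqrt k)$ and
\begin{equation}\label{eq:escape}
\frac1n\sum_{k=1}^n\frac{1+\norm{\varepsilon_k}}{1+\norm{Y_{k-1}}}=o(n^{-1/8}).
\end{equation}
If $\abs\phi>1$, then
\begin{equation}\label{eq:SZ}
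Y_k=\phi^kS+Z_k,\qquad Z_k=-\sum_{j\ge1}\phi^{-j}\varepsilon_{k+j},\qquad S=Y_0-Z_0,
\end{equation}
and almost surely $S\ne0$ and $\norm{Z_k}=O(\sqrt k)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The decomposition \eqref{eq:SZ} is classical \citep{anderson}. \cite{ap} show that $S\ne0$ under the extra assumption that $X_0$ has no atoms.

The next proposition takes the place of uniqueness of the Fréchet mean. It shows that the dynamics alone determine the parameters.

\begin{proposition}\label{prop:ident}
Let $\abs\phi<1$, $p\in M$ and $\psi\in[-1,1]$. Suppose that $\supp\lambda$ lies in the open set $O=B_\mu(\inj M)\cap B_p(\inj M)$, and that $\log_pX_1^*-\psi\log_pX_0^*$ is centred and independent of $X_0^*$. Then $\psi=\phi$. If $\phi\ne0$, then also $p=\mu$.
\end{proposition}

\begin{proof}
Put $Y_k'=\log_pX_k^*$ and $\varepsilon_k'=Y_k'-\psi Y_{k-1}'$, and let $\rho'$ be the law of $Y_0'$. Since $X^*$ is a stationary Markov chain, $\varepsilon_k'$ is independent of $(X_j^*)_{j<k}$. It is not a.s.\ zero, for then $X_1^*$, and hence $\varepsilon_1$, would be a function of $X_0^*$. Therefore
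\begin{equation*}
(1-\psi^2)E\norm{Y_0'-EY_0'}^2=E\norm{\varepsilon_1'}^2>0.
\end{equation*}
So $\abs\psi<1$, and then $EY_0'=0$. Let $\Lambda=\supp\rho=\log_\mu(\supp\lambda)$. This set has at least two points, and $T=\log_p\circ\exp_\mu$ is smooth near it.

\emph{Step 1: the coefficients agree.} For $h\in C_c^\infty(O)$, let $h_\mu$ be $h\circ\exp_\mu$ on the ball of radius $\inj M$ in $T_\mu M$, extended by zero. Define $h_p$ likewise, and consider the linear functionals
\begin{equation*}
\ell_h=\int Dh_\mu\,d\rho,\qquad \ell_h'=\int Dh_p\,d\rho'.
\end{equation*}
Every linear functional $\ell$ on $T_\mu M$ is of the form $\ell_h$. To see this, let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. Using a cutoff in $O$, choose $h$ such that $h_\mu(y)=\ell(y)\chi(y/R)$ near $\Lambda$. Then $\ell_h\to\ell$ as $R\to\infty$, and the $\ell_h$ form a linear subspace, which is closed. In the same way the $\ell_h'$ exhaust the dual of $T_pM$.

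The vectors $U_n=Y_n^*-\phi^nY_0^*$ and $U_n'=Y_n'-\psi^nY_0'$ are independent of $X_0^*$, and converge in law to $\rho$ and $\rho'$. Computing $E[h(X_n^*)\mid X_0^*]$ in both charts gives
\begin{equation*}
Eh_\mu(\phi^ny+U_n)=Eh_p(\psi^nT(y)+U_n')
\end{equation*}
for $\rho$-almost every $y$, and by continuity for all $y\in\Lambda$. Subtract the identities for $y,z\in\Lambda$. Since $Dh_\mu$ and $Dh_p$ are bounded and uniformly continuous,
\begin{equation}\label{eq:rates}
\phi^n\big[\ell_h(y-z)+o(1)\big]=\psi^n\big[\ell_h'(T(y)-T(z))+o(1)\big].
\end{equation}
Take $y\ne z$. Choosing $h$ with $\ell_h(y-z)\ne0$ excludes $\abs\psi<\abs\phi$. It also excludes $\psi=-\phi\ne0$, by comparing even and odd $n$. Choosing $h$ with $\ell_h'(T(y)-T(z))\ne0$ excludes $\abs\psi>\abs\phi$. Hence $\psi=\phi$.

\emph{Step 2: the reference points agree.} Let $\phi\ne0$. Now \eqref{eq:rates} gives $\ell_h(y-z)=\ell_h'(T(y)-T(z))$ for all $h$. As the $\ell'_h$ exhaust the dual, there is a linear map $L$ with $T(y)-T(z)=L(y-z)$ on $\Lambda$. Both $\rho$ and $\rho'$ are centred, so integration in $z$ gives $T=L$ on $\Lambda$.

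Fix $e\in\supp\eta$. The contraction $z\mapsto\phi z+e$ maps the closed set $\Lambda$ into itself. Hence its fixed point $y=e/(1-\phi)$ lies in $\Lambda$, and so does $y+\phi^n(z-y)$ for all $z\in\Lambda$ and $n\ge 0$. Difference quotients along this sequence give $DT(y)(z-y)=L(z-y)$. Integrating in $z$ once more,
\begin{equation*}
DT(y)y=Ly=T(y).
\end{equation*}
Differentiate $\exp_\mu=\exp_p\circ\,T$ at $y$ in the direction $y$. The result is that the geodesics $t\mapsto\exp_\mu(ty)$ and $t\mapsto\exp_p(tT(y))$ have the same position and velocity at $t=1$. They therefore coincide, and $t=0$ gives $\mu=p$.
\end{proof}

\subsection{Estimators}
We observe $X_0,\dots,X_n$. Minimisers are chosen measurably, and a ratio with zero denominator is set to zero. The estimators of \cite{ap} are
\begin{equation*}
\mu_n\in\operatorname*{arg\,min}_{p\in M}\sum_{k=1}^nd^2(p,X_k),\qquad
\phi_n=\frac{\sum_{k=1}^n\inpr{\log_{\mu_n}X_k}{\log_{\mu_n}X_{k-1}}}{\sum_{k=1}^n\norm{\log_{\mu_n}X_{k-1}}^2}.
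\end{equation*}

\paragraph{Complete manifolds.}
Proposition~\ref{prop:ident} suggests looking for a pair $(p,\psi)$ whose residuals are centred and independent of the previous observation. We measure dependence by characteristic functions, as in \cite{feuerverger}. For estimation by distance from independence, see \cite{brown}. Put
\begin{equation*}
e_k=\log_pX_k-\psi\log_pX_{k-1},\qquad \xi_k=e^{i\inpr{v}{e_k}},\qquad\zeta_k=e^{i\inpr{w}{\log_pX_{k-1}}},
\end{equation*}
and write $\mathbb E_n$ for the average over $k=1,\dots,n$. With $\gamma_p$ the standard Gaussian measure on $T_pM$, let
\begin{equation*}
Q_n(p,\psi)=\norm{\mathbb E_ne_k}^2+\iint\abs{\mathbb E_n(\xi_k\zeta_k)-\mathbb E_n\xi_k\,\mathbb E_n\zeta_k}^2\gamma_p(dv)\gamma_p(dw).
\end{equation*}
The admissible pairs form the relatively open set
\begin{equation*}
\mathcal S_n=\Big\{(p,\psi)\in M\times[-1,1]:\ \max_{0\le k\le n}d(p,X_k)<\inj M,\ Q_n(p,\psi)<n^{-1/2}\Big\}.
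\end{equation*}
Let $\Pi_n(p)=\max_{0\le k\le n}d(p,X_k)$ if $\inj M<\infty$, and $\Pi_n(p)=d(p,X_0)$ otherwise. Define $(\tilde\mu_n,\tilde\phi_n)$ to be a point of $\mathcal S_n$ at which $\Pi_n$ is within $1/n$ of its infimum over $\mathcal S_n$. Taking the first such point of a fixed dense sequence makes the choice measurable. If $\mathcal S_n$ is empty, take $(X_0,0)$.

\paragraph{Hadamard manifolds.}
The size of $\phi$ is detected by $D_n=\frac1n\sum_{k=1}^nd(X_0,X_k)$. Its sign is detected by
\begin{equation*}
A_n(s)=\inf_{p\in M}\Big\{d(p,X_0)+\frac{\log n}{n}\sum_{k=1}^n\norm{u_p(X_k)-s\,u_p(X_{k-1})}\Big\},\qquad s=\pm1.
\end{equation*}
Let $s_n=1$ if $A_n(1)\le A_n(-1)$, and $s_n=-1$ otherwise. Define
\begin{equation*}
\hat\phi_n=\begin{cases}
\phi_n, & D_n\le\log n,\\
s_n, & \log n<D_n\le n,\\
s_n\,d(X_0,X_n)/d(X_0,X_{n-1}), & D_n>n.
\end{cases}
\end{equation*}
If $D_n\le\log n$, let $\hat\mu_n=\mu_n$. Otherwise let $\hat\mu_n$ minimise over $p\in M$ the function
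\begin{align}
&\sum_{k=1}^n\big[d^2(p,X_k)+|\hat\phi_n|\,d^2(p,X_{k-1})\big] &&\text{if }s_n=-1,\label{eq:neg}\\
&\sum_{k=1}^n\frac1k\,d(p,X_k) &&\text{if }s_n=1.\label{eq:median}
\end{align}
Both functions are convex and coercive. Finally, set
\begin{equation*}
\hat b_n(p)=\frac1{n(1-\hat\phi_n)}\sum_{k=1}^n\big[d(p,X_k)-\hat\phi_n\,d(p,X_{k-1})\big].
\end{equation*}
None of these definitions uses $\phi$, the noise law or the initial law.

\section{Asymptotic properties}
We treat stable processes on general manifolds first, then all coefficients on Hadamard manifolds, and then the case in which estimation is impossible. The initial law is arbitrary in all the consistency theorems.

\subsection{Strong consistency on complete manifolds}
Under \eqref{eq:small}, $\mu$ is the unique Fréchet mean of $\lambda$ \citep[Proposition 3.4]{ap}. The first theorem therefore contains Theorems 4.4 and 4.6 of that paper.

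\begin{theorem}\label{thm:plugin}
Let $(X_k)$ be an R-AR$(\mu,\phi)$ process on a complete manifold, with $\abs\phi<1$. If $\mu$ is the unique minimiser of $\mathcal F(p)=\int d^2(p,x)\lambda(dx)$, then $(\mu_n,\phi_n)\to(\mu,\phi)$ a.s.
\end{theorem}

\begin{proof}
The argument for $\mu_n$ is the usual one \citep{bp}. Let $\mathcal F_n(p)=\mathbb E_nd^2(p,X_k)$. The functions $\mathcal F_n^{1/2}$ are $1$-Lipschitz and converge pointwise to $\mathcal F^{1/2}$ by Lemma~\ref{lem:stable}, hence locally uniformly. Also
\begin{equation*}
d(\mu_n,\mu)\le\mathcal F_n^{1/2}(\mu_n)+\mathcal F_n^{1/2}(\mu)\le2\mathcal F_n^{1/2}(\mu),
\end{equation*}
so $(\mu_n)$ is bounded. Each of its limit points minimises $\mathcal F$, and thus $\mu_n\to\mu$.

Since $\norm{Y_0^*}<r\le\inj M$ a.s., part 2 of Lemma~\ref{lem:stable} applies to $p_n=\mu_n$. Parallel transport preserves inner products. By the Cauchy--Schwarz inequality, replacing $\mu_n$ by $\mu$ changes the numerator and denominator of $\phi_n$ by $o(n)$. Part 1 of the lemma now gives $\phi_n\to E\inpr{Y_1^*}{Y_0^*}/E\norm{Y_0^*}^2=\phi$.
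\end{proof}

The second theorem makes no assumption on the Fréchet function.

\begin{theorem}\label{thm:stable}
Let $(X_k)$ be an R-AR$(\mu,\phi)$ process of radius $r$ on a complete manifold, with $\abs\phi<1$. Suppose that $r<\inj M$ or $\inj M=\infty$. Then $\tilde\phi_n\to\phi$ a.s. If $\phi\ne0$, then also $\tilde\mu_n\to\mu$ a.s.
\end{theorem}

\begin{proof}
At $(p,\psi)=(\mu,\phi)$ we have $e_k=\varepsilon_k$. With $a_k=\xi_k-E\xi_k$,
\begin{equation*}
\abs{\mathbb E_n(\xi_k\zeta_k)-\mathbb E_n\xi_k\,\mathbb E_n\zeta_k}\le\abs{\mathbb E_n(a_k\zeta_k)}+\abs{\mathbb E_na_k}.
\end{equation*}
Both averages on the right consist of martingale differences bounded by $2$. By Burkholder's inequality their eighth moments are $O(n^{-4})$, uniformly in $v,w$. By Jensen's inequality, the integral $I_n$ in $Q_n(\mu,\phi)$ satisfies $EI_n^4=O(n^{-4})$, and so $P(I_n\ge n^{-1/2}/2)=O(n^{-2})$. The law of the iterated logarithm gives $\norm{\mathbb E_n\varepsilon_k}^2=o(n^{-1/2})$ a.s. By the Borel--Cantelli lemma, almost surely $(\mu,\phi)\in\mathcal S_n$ for all large $n$.

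Fix a path on which this and Lemma~\ref{lem:stable} hold. Eventually $\Pi_n(\tilde\mu_n)\le\Pi_n(\mu)+1/n$, so $(\tilde\mu_n,\tilde\phi_n)$ is bounded. Consider a subsequence converging to some $(p,\psi)$. If $\inj M<\infty$, then $\Pi_n(\mu)\le r$, which gives $d(p,X_k)\le r$ for every $k$. The empirical laws of the $X_k$ converge weakly to $\lambda$, so $\supp\lambda$ lies in the closed balls of radius $r$ about both $p$ and $\mu$. The support condition of Proposition~\ref{prop:ident} thus holds. It is automatic if $\inj M=\infty$.

Transport all the vectors in $Q_n(\tilde\mu_n,\tilde\phi_n)$ to $T_pM$, which does not change its value. By both parts of Lemma~\ref{lem:stable} and dominated convergence, its limit along the subsequence is
\begin{equation*}
\norm{E\varepsilon'}^2+\iint\abs{Ee^{i\inpr v{\varepsilon'}+i\inpr w{Y'}}-Ee^{i\inpr v{\varepsilon'}}Ee^{i\inpr w{Y'}}}^2\gamma_p(dv)\gamma_p(dw),
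\end{equation*}
where $Y'=\log_pX_0^*$ and $\varepsilon'=\log_pX_1^*-\psi Y'$, with $(p,\psi)$ held fixed. The limit is zero because $Q_n<n^{-1/2}$ on $\mathcal S_n$. Hence $\varepsilon'$ is centred and independent of $X_0^*$. Proposition~\ref{prop:ident} gives $\psi=\phi$, and $p=\mu$ if $\phi\ne0$. This holds for every limit point.
\end{proof}

\subsection{Strong consistency on Hadamard manifolds}
In this subsection $M$ is a Hadamard manifold. We first check that $D_n$ and $s_n$ select the correct case.

\begin{lemma}\label{lem:select}
Almost surely, for all large $n$,
\begin{equation*}
D_n\le\log n\ \text{ if }\abs\phi<1,\qquad \log n<D_n\le n\ \text{ if }\abs\phi=1,\qquad D_n>n\ \text{ if }\abs\phi>1,
\end{equation*}
and $s_n=\operatorname{sign}\phi$ if $\abs\phi\ge1$.
\end{lemma}

\begin{proof}
We have $\abs{d(X_0,X_k)-\norm{Y_k}}\le\norm{Y_0}$. Hence $D_n$ is bounded if $\abs\phi<1$, by Lemma~\ref{lem:stable}, and grows exponentially if $\abs\phi>1$, by \eqref{eq:SZ}. If $\abs\phi=1$, the strong law applied to even and odd indices gives $\norm{Y_k}=o(k)$, so $D_n=o(n)$. In that case \eqref{eq:escape} and the inequality between harmonic and arithmetic means also give $D_n/n^{1/8}\to\infty$.

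Let $\abs\phi\ge1$ and $s=\operatorname{sign}\phi$. The map $u(y)=y/(1+\norm y)$ satisfies
\begin{equation*}
\norm{u(y')-u(y)}\le\frac{2\norm{y'-y}}{1+\norm y},\qquad\norm{u(\phi y)-su(y)}\le\frac1{1+\norm y}.
\end{equation*}
Consequently,
\begin{equation}\label{eq:angle}
\norm{u_\mu(X_k)-su_\mu(X_{k-1})}\le\frac{1+2\norm{\varepsilon_k}}{1+\norm{Y_{k-1}}}.
\end{equation}
Taking $p=\mu$ and using \eqref{eq:escape} shows that $A_n(s)$ is bounded.

It remains to prove that $A_n(-s)\to\infty$. Suppose that it is bounded along a subsequence. By \eqref{eq:escape} and \eqref{eq:angle}, there are then bounded points $p_n$ for which the average over $k\le n$ of
\begin{equation*}
\norm{u_{p_n}(X_k)+su_{p_n}(X_{k-1})}+\norm{u_\mu(X_k)-su_\mu(X_{k-1})}+\frac1{1+\norm{Y_{k-1}}}
\end{equation*}
tends to zero. Choose $k_n$ at which this expression is at most its average. Along a further subsequence, $p_n\to p\in M$, $X_{k_n-1}\to x\in\partial M$ and $X_{k_n}\to x'\in\overline M$. By (G2),
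\begin{equation*}
u_p(x')=-su_p(x),\qquad u_\mu(x')=su_\mu(x).
\end{equation*}
One of these equations has coefficient $+1$ and gives $x'=x$. The other then says that a unit vector equals its negative, which is a contradiction.
\end{proof}

The triangle inequality gives $b_\theta+b_{-\theta}\ge0$. For the unit root we need the case of equality.

\begin{lemma}\label{lem:split}
If some $p\ne\mu$ satisfies $b_\theta(p)+b_{-\theta}(p)=0$ for all unit vectors $\theta\in T_\mu M$, then $M$ has a Euclidean factor.
\end{lemma}

The proof is in Appendix~\ref{app}. We can now state the main theorem of this subsection. Write $\bar\varepsilon_n=\frac1n\sum_{k=1}^n\varepsilon_k$.

\begin{theorem}\label{thm:hadamard}
Let $(X_k)$ be an R-AR$(\mu,\phi)$ process on a Hadamard manifold, with $\phi\in\R$. The following statements hold almost surely.
\begin{enumerate}
\item We have $\hat\phi_n\to\phi$. If $\abs\phi=1$, then $\hat\phi_n=\phi$ for large $n$. If $\abs\phi>1$, then $\hat\phi_n-\phi=o(\sqrt n\abs\phi^{-n})$.
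\item If $\phi<1$, then
\begin{equation*}
d(\hat\mu_n,\mu)\le\frac{\norm{\bar\varepsilon_n}}{1-\phi}+o(n^{-1/2})=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big).
\end{equation*}
\item If $\phi=1$, the covariance $\Sigma$ of $\varepsilon_1$ is nonsingular and $M$ has no Euclidean factor, then $\hat\mu_n\to\mu$.
\item If $\phi>1$, then $\hat b_n\to b_\theta$ locally uniformly, where $\theta=S/\norm S$.
\end{enumerate}
\end{theorem}

The leading term in part 2 is the error of least squares in Euclidean space with $\phi$ known. In particular, $d(\hat\mu_n,\mu)=O_P(n^{-1/2})$. Part 4 recovers the horosphere $\{b_\theta=0\}$, which passes through $\mu$ and is centred at the limit of the trajectory.

The proof of part 3 identifies $\mu$ as the barycentre of a measure at infinity, in the sense of \cite{douady} and \cite{bcg}. Convergence of interior barycentres to such a barycentre was obtained by \cite{arnaudon} for finitely supported measures moved by a stochastic flow in pinched negative curvature. Here the measure at infinity is produced by logarithmic averaging along one trajectory.

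\begin{proof}
\emph{Parts 1 and 2 for $\abs\phi<1$.} By Lemma~\ref{lem:select}, $(\hat\mu_n,\hat\phi_n)=(\mu_n,\phi_n)$ for large $n$. By (G1),
\begin{equation*}
\mathcal F(p)\ge E\norm{\log_\mu p-Y_0^*}^2=\mathcal F(\mu)+d^2(p,\mu),
\end{equation*}
so Theorem~\ref{thm:plugin} gives part 1. Summing the recursion gives
\begin{equation*}
(1-\phi)\sum_{k=1}^nY_k=n\bar\varepsilon_n+\phi(Y_0-Y_n).
\end{equation*}
Since $\mathbb E_n\norm{Y_k}^2$ converges, $\norm{Y_n}=o(\sqrt n)$. Part 2 follows from \eqref{eq:bary}.

\emph{Parts 1 and 2 for $\abs\phi\ge1$.} For $\abs\phi=1$, part 1 is contained in Lemma~\ref{lem:select}. For $\abs\phi>1$,
\begin{equation*}
\big|d(X_0,X_n)-\abs\phi d(X_0,X_{n-1})\big|\le\norm{\varepsilon_n}+(1+\abs\phi)\norm{Y_0}=o(\sqrt n),
\end{equation*}
while $d(X_0,X_{n-1})\sim\abs\phi^{n-1}\norm S$. Together with Lemma~\ref{lem:select}, this proves part 1. Since $\sum_{k<n}\norm{Y_k}=O(\abs\phi^n)$ when $\abs\phi>1$, we obtain for all $\abs\phi\ge1$ that
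\begin{equation}\label{eq:resid}
\frac1n\sum_{k=1}^n(Y_k-\hat\phi_nY_{k-1})=\bar\varepsilon_n+o(n^{-1/2}).
\end{equation}
If $\phi\le-1$, then eventually $\hat\mu_n$ minimises \eqref{eq:neg}. The weights there are positive and sum to $n(1-\hat\phi_n)$, so \eqref{eq:bary} and \eqref{eq:resid} give part 2.

\emph{Part 3.} For large $n$, $\hat\mu_n$ minimises \eqref{eq:median}, and hence also
\begin{equation*}
\mathcal G_n(p)=\frac1{h_n}\sum_{k=1}^n\frac1k\big[d(p,X_k)-d(\mu,X_k)\big].
\end{equation*}
Fix $p$, and let $g(y)=b_{y/\norm y}(p)$ with $g(0)=0$. This function is bounded by $d(p,\mu)$ and is continuous away from $0$. By (G3) and compactness, $d(p,\exp_\mu y)-\norm y-g(y)\to0$ as $\norm y\to\infty$. For each $\delta>0$ we thus have
\begin{equation*}
\abs{d(p,X_k)-d(\mu,X_k)-g(Y_k/\sqrt k)}\le o(1)+2d(p,\mu)\,\mathbf 1\{\norm{Y_k}\le\delta\sqrt k\}.
\end{equation*}
As $Y_0/\sqrt k\to0$, (P2) applies to $Y_k/\sqrt k$. Letting $n\to\infty$ and then $\delta\to0$ gives
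\begin{equation*}
\mathcal G_n(p)\to\mathcal G(p)=E\,b_\Theta(p)=\tfrac12E\big[b_\Theta(p)+b_{-\Theta}(p)\big],
\end{equation*}
where $\Theta$ is the direction of an $\mathcal N(0,\Sigma)$ vector. The exceptional event in (P2) does not depend on $p$. The $\mathcal G_n$ are $1$-Lipschitz, so the convergence is locally uniform.

The last integrand is nonnegative and continuous in $\Theta$, and $\Theta$ has full support on the sphere. By Lemma~\ref{lem:split}, $\mathcal G(p)>0$ for $p\ne\mu$. Given $\delta>0$, it follows that $\mathcal G_n>0=\mathcal G_n(\mu)$ on the sphere of radius $\delta$ about $\mu$ for large $n$. By convexity, every minimiser of $\mathcal G_n$ lies inside this sphere.

\emph{Part 4.} By \eqref{eq:SZ}, $X_k$ converges to the endpoint of the ray in direction $\theta$, and $\norm{Y_k}-\inpr{Y_k}\theta=O(k\phi^{-k})$. By (G3), $d(p,X_k)=\inpr{Y_k}\theta+b_\theta(p)+o(1)$ locally uniformly in $p$. Therefore
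\begin{equation*}
d(p,X_k)-\phi\,d(p,X_{k-1})=\inpr{\varepsilon_k}\theta+(1-\phi)b_\theta(p)+o(1).
\end{equation*}
Average over $k$ and use $\bar\varepsilon_n\to0$. As in \eqref{eq:resid}, replacing $\phi$ by $\hat\phi_n$ changes the average by $o(n^{-1/2})$.
\end{proof}

\subsection{Non-existence of consistent estimators for $\phi>1$}\label{sec:negative}
Part 4 of Theorem~\ref{thm:hadamard} places $\mu$ on a horosphere. We now show that, on a non-flat symmetric space, no method can locate $\mu$ itself. The idea is to move $\mu$ along the horosphere by an isometry that changes the distant part of the trajectory by a summable amount in normal coordinates.

Use the notation of Section~\ref{sec:sym}. Fix $H_0\in\mf a^+$, and let $\beta$ be a root with the largest value at $H_0$. If $\alpha$ is a root or zero, then $(\alpha+\beta)(H_0)\ge0$, so $\alpha+\beta$ is not a negative root. Thus
\begin{equation}\label{eq:highest}
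[\mf g_\beta,\mf g]\subset\mf m\oplus\mf a\oplus\mf n.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $H\in\mf a^+$, $V\in\mf g_\beta$ and $T(y)=\log_o(e^V\exp_oy)$. There are $c,C>0$ such that
\begin{equation}\label{eq:shift}
\norm{T(tH+z)-(tH+z)}\le C\,\frac{1+\norm z^2}{t}\qquad\text{for }t\ge1,\ z\in\mf p,\ \norm z\le ct,
\end{equation}
and $\big|\log\abs{\det DT(y)}\big|\le C\norm{T(y)-y}$ for all $y\in\mf p$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:impossible}
Let $M$ be a symmetric Hadamard manifold that is not flat, and fix $\phi>1$. Let $P_\mu$ be the law of the R-AR$(\mu,\phi)$ process in which $Y_0,\varepsilon_1,\varepsilon_2,\dots$ are standard Gaussian in $T_\mu M$. For any Borel maps $m_n:M^{n+1}\to M$, the set
\begin{equation*}
\mathcal C=\{\mu\in M:\ m_n(X_0,\dots,X_n)\to\mu\text{ in }P_\mu\text{-probability}\}
\end{equation*}
has volume zero.
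\end{theorem}

\begin{proof}
The functions $\mu\mapsto E_\mu[1\wedge d(m_n,\mu)]$ are Borel, so $\mathcal C$ is Borel. Suppose that it has positive volume. The integrals of these functions against a probability measure equivalent to volume on $\mathcal C$ tend to zero, and are summable along a subsequence. Let $F:M^{\mathbb N_0}\to M$ be the limit of $m_n$ along this subsequence where it exists, and $o$ elsewhere. After a null set is removed from $\mathcal C$,
\begin{equation}\label{eq:F}
F(X)=\mu\quad P_\mu\text{-a.s.}\qquad\text{for every }\mu\in\mathcal C.
\end{equation}

\emph{Step 1: fixing the direction of escape.} Take $\mu=o$ in \eqref{eq:SZ}, and let $\Gamma$ be the law of $Z=(Z_k)_{k\ge0}$. It is centred Gaussian with covariances $\phi^{-\abs{k-l}}(\phi^2-1)^{-1}I$. Thus $Z$ is a stationary autoregression with coefficient $1/\phi$, and $(Z_0,\dots,Z_n)$ has density
\begin{equation*}
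q_n(z)\propto\exp\Big(-\frac{\phi^2-1}2\norm{z_0}^2-\frac12\sum_{k=1}^n\norm{\phi z_k-z_{k-1}}^2\Big).
\end{equation*}
Given $Z$, the vector $S=Y_0-Z_0$ has a positive density. So the law of $(S,Z)$ is equivalent to the product of Lebesgue measure and $\Gamma$. Put
\begin{equation*}
\Phi(g,y,z)=\big(g\exp_o(\phi^ky+z_k)\big)_{k\ge0},\qquad \mathcal C'=\{g\in G:go\in\mathcal C\}.
\end{equation*}
The set $\mathcal C'$ has positive Haar measure and is invariant under right multiplication by $K$. The law of $\Phi(g,S,Z)$ is $P_{go}$. By \eqref{eq:F}, each $g\in\mathcal C'$ satisfies $F(\Phi(g,y,z))=go$ for almost every $(y,z)$.

For $\kappa\in K$, the measure $\Gamma$ is invariant under $\Ad(\kappa)$ acting on all coordinates, and
\begin{equation*}
\Phi(g,\Ad(\kappa)H,\Ad(\kappa)z)=\Phi(g\kappa,H,z).
\end{equation*}
By (S2), $F(\Phi(g\kappa,H,z))=go=g\kappa o$ for almost every $(g,\kappa,H,z)$ with $g\in\mathcal C'$ and $H\in\mf a^+$. By Fubini's theorem we can fix $H\in\mf a^+$ such that
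\begin{equation*}
\mathcal D=\{g\in G:\ F(\Phi(g,H,z))=go\text{ for }\Gamma\text{-a.e. }z\}
\end{equation*}
has positive Haar measure. The Steinhaus--Weil theorem states that $\mathcal D^{-1}\mathcal D$ then contains a neighbourhood of the identity \citep{stromberg}. Hence there are $g\in G$ and a nonzero $V\in\mf g_\beta$ such that $g$ and $ge^V$ both lie in $\mathcal D$.

\emph{Step 2: absolute continuity.} This step is a summable-perturbation argument in the manner of \cite{kakutani}. With $T$ as in Lemma~\ref{lem:shift}, define diffeomorphisms of $\mf p$ by
\begin{equation*}
f_k(y)=T(\phi^kH+y)-\phi^kH,
\end{equation*}
and let $f(z)=(f_k(z_k))_{k\ge0}$. Put $\Gamma'(B)=\Gamma(f(B))$. On the coordinates up to $n$, the density of $\Gamma'$ with respect to $\Gamma$ is
\begin{equation*}
L_n(z)=\frac{q_n(f(z))}{q_n(z)}\prod_{k=0}^n\abs{\det Df_k(z_k)}.
\end{equation*}
For $\Gamma$-almost every $z$ we have $\norm{z_k}=O(\sqrt k)$. By Lemma~\ref{lem:shift}, both $\norm{f_k(z_k)-z_k}$ and $\log\abs{\det Df_k(z_k)}$ are then $O(k\phi^{-k})$. The formula for $q_n$ gives
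\begin{equation*}
\log L_k(z)-\log L_{k-1}(z)=O(k^{3/2}\phi^{-k}).
\end{equation*}
So $L_\infty>0$ $\Gamma$-a.s., and $\Gamma\ll\Gamma'$ by (P3). If $\Gamma(B)=1$, then $\Gamma'(f^{-1}B)=1$, and therefore $\Gamma(f^{-1}B)=1$.

\emph{Step 3: the contradiction.} By the definition of $f$, we have $\Phi(ge^V,H,z)=\Phi(g,H,f(z))$. Since $ge^V$ and $g$ lie in $\mathcal D$, Step 2 gives, for $\Gamma$-almost every $z$,
\begin{equation*}
ge^Vo=F(\Phi(ge^V,H,z))=F(\Phi(g,H,f(z)))=go.
\end{equation*}
Thus $e^V\in K\cap N$, which is trivial by (S1). This contradicts $V\ne0$.
\end{proof}

Say that the reference point is \emph{estimable at $\phi$} if some sequence of estimators converges in probability to $\mu$ for every $\mu$ and every R-AR$(\mu,\phi)$ process with nonsingular noise covariance.

\begin{corollary}\label{cor:class}
On a Hadamard manifold $M$, the reference point is estimable at every $\phi<1$. It is estimable at $\phi=1$ if and only if $M$ has no Euclidean factor. If $M$ is symmetric, it is estimable at $\phi>1$ if and only if $M$ is flat. In all the positive cases there is a strongly consistent estimator that does not use $\phi$.
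\end{corollary}

\begin{proof}
By Theorems~\ref{thm:hadamard} and~\ref{thm:impossible}, only two cases remain. If $M=\R\times M'$, moving $\mu$ along the first factor adds a constant vector to every $Y_k$. For $\phi=1$ this leaves the recursion unchanged, so one process has many reference points. If $M$ is Euclidean and $\phi>1$, then \eqref{eq:resid} shows that $\sum_{k=1}^n(X_k-\hat\phi_nX_{k-1})/(n(1-\hat\phi_n))\to\mu$ a.s.
\end{proof}

\section{Examples}
The first two examples are on the circle $\R/2\pi\mathbb Z$, whose injectivity radius is $\pi$.

\begin{example}[Failure of the Fréchet mean]
Take the stationary process with $\mu=0$, $\phi=1/10$ and $\varepsilon_k=\pm4\pi/5$ with equal probabilities. Then $32\pi/45\le\abs{Y_k}\le8\pi/9$, so Theorem~\ref{thm:stable} gives $(\tilde\mu_n,\tilde\phi_n)\to(0,1/10)$.

The law $\lambda$ is symmetric and lies within distance $13\pi/45<\pi/2$ of the antipode $\pi$. The antipode is therefore its unique Fréchet mean \citep[Theorem 2.1]{afsari}. The argument of Theorem~\ref{thm:plugin} shows that $\mu_n\to\pi$, and that $\phi_n$ tends to the lag-one autocorrelation of $\log_\pi X_k=Y_k-\frac54\varepsilon_k$. This equals
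\begin{equation*}
\frac{-\phi/4+\phi^3/(1-\phi^2)}{1/16+\phi^2/(1-\phi^2)}=-\frac{38}{115}.
\end{equation*}
\end{example}

\begin{example}[Sharpness of Theorem~\ref{thm:stable}]
An i.i.d.\ sequence that is uniform on $\{\pm\pi/2\}$ is both R-AR$(0,0)$ and R-AR$(\pi,0)$, with a radius smaller than $\pi$. So the condition $\phi\ne0$ is needed.

Next let $X_0$ be uniform, and let $X_k$ be chosen uniformly among the three solutions of $3x=X_{k-1}$. This is an R-AR$(0,1/3)$ process of radius $\pi$, with noise uniform on $\{0,\pm2\pi/3\}$. Rotation by $\pi$ commutes with $x\mapsto3x$, so the process is also R-AR$(\pi,1/3)$. Hence no estimator of $\mu$ covers all processes with $r=\inj M<\infty$.
\end{example}

\begin{example}[Hyperbolic space and covariance matrices]
Hyperbolic space $\mathbb H^m$, $m\ge2$, is symmetric, is not flat and has no Euclidean factor. By Corollary~\ref{cor:class}, its reference point is estimable exactly when $\phi\le1$. The positive-definite matrices of a fixed size at least two, with the affine-invariant metric, form a non-flat symmetric space in which the log-determinant gives a Euclidean factor. There the condition is $\phi<1$.

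In $\mathbb H^m$, Theorem~\ref{thm:impossible} cannot be proved by comparing two fixed reference points, because the laws $P_\mu$ are pairwise singular. Let $p=\exp_\mu(tv)$ with $t>0$ and $\norm v=1$. Under $P_p$ we have $\hat b_n(p)\to0$. Under $P_\mu$ we have $\hat b_n(p)\to\log(\cosh t-\inpr\theta v\sinh t)$, which is a.s.\ nonzero since $\theta$ is uniform. The points that cannot be told apart from $\mu$ depend on the random direction of escape.
\end{example}

\section{Conclusions and future work}
We have extended the consistency theorem of \cite{ap} to every radius below the injectivity radius when $\phi\ne0$, and to nonstationary processes on Hadamard manifolds. The existence of a consistent estimator of $\mu$ is now decided for $\phi\le1$ on every Hadamard manifold, and for every $\phi$ on the symmetric ones.

Some questions remain. For $\phi>1$ on a Hadamard manifold that is not symmetric, we estimate $\phi$ and a horosphere through $\mu$, but we do not decide whether $\mu$ is estimable. We do not treat $\abs\phi\ge1$ on manifolds that have infinite injectivity radius and some positive curvature. Our results are for fixed parameters and are not uniform near $\abs\phi=1$. Finally, we prove no rate for $\tilde\mu_n$, or for $\hat\mu_n$ at $\phi=1$. The logarithmic averaging in \eqref{eq:median} is likely to be slow, and it would be useful to know whether a polynomial rate is possible in hyperbolic space.

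\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
The first claim is clear if $r=\infty$, or if $\phi=0$, in which case $Y_0^*$ has the law of $Y_1$. Otherwise the noise is bounded and
\begin{equation*}
\supp\rho=\Big\{\sum_{j\ge0}\phi^je_j:\ e_j\in\supp\eta\Big\}.
\end{equation*}
This set lies in the closed ball of radius $r$, because $Y_k$ converges in law to $\rho$. Let $y=\sum_j\phi^je_j$, and suppose that $w=e_{2j}-e_0\ne0$ for some $j$. Replacing $e_0$ by $e_{2j}$, or $e_{2j}$ by $e_0$, shows that $y+w$ and $y-\phi^{2j}w$ lie in $\supp\rho$. So $y$ is interior to a segment in the closed ball, and $\norm y<r$. Since the noise is not constant, almost surely $\varepsilon_{-2j}\ne\varepsilon_0$ for some $j$. Thus $\norm{Y_0^*}<r$ a.s.

The sequence $(Y_k^*)$ is stationary and ergodic. Apply Birkhoff's theorem to the squared norm and to a countable convergence-determining class. Almost surely, the empirical laws of $(Y_{k-1}^*,Y_k^*)$ converge to the law of $(Y_0^*,Y_1^*)$, weakly and with their second moments. The same holds for $(Y_{k-1},Y_k)$, because $Y_k-Y_k^*=\phi^k(Y_0-Y_0^*)\to0$. Mapping by $\exp_\mu$ gives weak convergence on $M^2$ with uniformly integrable squared distances. This implies part 1.

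For part 2, take a finite $a<\inj M$ with $\lambda\{d(p,\cdot)=a\}=0$. On the closed ball of radius $a$ about $p$, we have $\tau_n\log_{p_n}\to\log_p$ uniformly. Outside it, the difference at $x$ has norm at most $2d(p,x)+1$ for large $n$. By part 1, the upper limit of the average is at most
\begin{equation*}
\int_{\{d(p,x)>a\}}(2d(p,x)+1)^2\lambda(dx).
\end{equation*}
This tends to zero as $a\uparrow\inj M$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:unstable}}
\begin{proof}
The Borel--Cantelli lemma and $E\norm{\varepsilon_1}^2<\infty$ give $\norm{\varepsilon_k}=o(\sqrt k)$. Let $\abs\phi>1$. Then the series defining $Z_k$ converges, $\norm{Z_k}=O(\sqrt k)$, and iterating the recursion gives \eqref{eq:SZ}.

To prove $S\ne0$ it suffices, by independence, to show that $U=-Z_0$ has no atoms. Suppose otherwise, and let $A$ be the finite set of atoms of largest mass. We have $\phi U=\varepsilon_1+U'$, where $U'$ is a copy of $U$ independent of $\varepsilon_1$. For $a\in A$,
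\begin{equation*}
P(U=a)=\int P(U'=\phi a-e)\,\eta(de),
\end{equation*}
and maximality gives $\phi A-e\subset A$ for $\eta$-almost every $e$. Comparing diameters shows that $A$ is a single point. Then $\varepsilon_1$ is constant, a contradiction. As $S\ne0$, the sum in \eqref{eq:escape} is bounded in $n$, which proves \eqref{eq:escape} for $\abs\phi>1$.

Let $\abs\phi=1$, so that $\norm{Y_k}=\lVert Y_0+\sum_{j\le k}\phi^j\varepsilon_j\rVert$. Project on a direction in which the noise is not constant, and condition on $Y_0$ and the odd-numbered terms. By (P1), $P(\norm{Y_k}\le k^{1/4})=O(k^{-1/4})$. Hence $E(1+\norm{Y_k})^{-1}=O(k^{-1/4})$. Since $\varepsilon_k$ is independent of $Y_{k-1}$, the series
\begin{equation*}
\sum_{k\ge1}k^{-7/8}\,\frac{1+\norm{\varepsilon_k}}{1+\norm{Y_{k-1}}}
\end{equation*}
has finite expectation. Kronecker's lemma gives \eqref{eq:escape}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}
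\begin{proof}
We may assume that $\dim M\ge2$. Let $v$ be the unit vector at $\mu$ pointing to $p$. Take a unit vector $\theta\ne\pm v$, and let $\gamma(t)=\exp_\mu(t\theta)$. The nonnegative function $b_\theta+b_{-\theta}$ is minimal at $p$, so the two gradients there are opposite. By (G3), the rays from $p$ to the two ends of $\gamma$ form a line parallel to $\gamma$. By (G4), the two lines bound a totally geodesic flat strip, which contains the segment from $\mu$ to $p$.

The parallel field $v(t)$ along $\gamma$ with $v(0)=v$ is tangent to the strip, so $R(v(t),\gamma')\gamma'=0$. Hence $tv(t)$ is a Jacobi field, and $(D\exp_\mu)_{t\theta}v=v(t)$. Thus $(D\exp_\mu)_{t\theta}$ agrees with parallel transport on the span of $\theta$ and $v$.

This holds for all $\theta\ne\pm v$. By continuity, $\exp_\mu$ preserves the lengths of curves in every two-dimensional subspace containing $v$. Since $\log_\mu$ is $1$-Lipschitz, $\exp_\mu$ preserves distances on each such subspace. Every point $\exp_\mu y$ therefore lies on a geodesic line $t\mapsto\exp_\mu(y+tv)$ parallel to $t\mapsto\exp_\mu(tv)$. The conclusion follows from (G4).
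\end{proof}

\subsection{Proof of Lemma \ref{lem:shift}}
\begin{proof}
By (S2) and the implicit function theorem, for small $c$ and $\norm z\le ct$ we can write
\begin{equation*}
H+z/t=\Ad(e^W)B,\qquad W\in\mf k,\quad B\in\mf a,\quad\norm W+\norm{B-H}=O(\norm z/t),
\end{equation*}
with $B$ in a fixed compact subset of $\mf a^+$. By (S1),
\begin{equation*}
e^Ve^W=\kappa(W)\,e^{a(W)}\,\nu(W)
\end{equation*}
with factors that are smooth in $W$, where $\kappa(0)=1$, $a(0)=0$ and $\nu(0)=e^V$. Multiply on the right by $e^{-V}$ and differentiate at $0$ to obtain
\begin{equation*}
\Ad(e^V)W\in D\kappa(0)W+\mf a+\mf n.
\end{equation*}
By \eqref{eq:highest}, $\Ad(e^V)W-W\in\mf m+\mf a+\mf n$. Since $\mf g=\mf k\oplus\mf a\oplus\mf n$, it follows that $D\kappa(0)W-W\in\mf m$. As $\mf m$ commutes with $B$, Taylor's theorem gives
\begin{equation}\label{eq:second}
\Ad(\kappa(W))B-\Ad(e^W)B=O(\norm W^2).
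\end{equation}

Next,
\begin{equation*}
e^V\exp_o(tH+z)=e^Ve^We^{tB}o=\kappa(W)\,e^{a(W)+tB}\,\big(e^{-tB}\nu(W)e^{tB}\big)o.
\end{equation*}
The operator $\Ad(e^{-tB})$ multiplies $\mf g_\alpha$ by $e^{-t\alpha(B)}$, so the element in brackets moves $o$ by $O(e^{-c't})$ for some $c'>0$. The left-hand side is thus within $O(e^{-c't})$ of $\exp_o\big(\Ad(\kappa(W))(a(W)+tB)\big)$. Since $\log_o$ is $1$-Lipschitz, \eqref{eq:second} and $a(W)=O(\norm W)$ yield
\begin{equation*}
T(tH+z)=tH+z+O\big(t\norm W^2+\norm W+e^{-c't}\big).
\end{equation*}
This proves \eqref{eq:shift}.

Finally, $e^V$ preserves volume, so $\abs{\det DT(y)}=J(y)/J(T(y))$. The function $l\mapsto\log(\sinh l/l)$ is $1$-Lipschitz, and the ordered eigenvalues of a symmetric operator are Lipschitz functions of the operator. By (S3), $\log J$ is Lipschitz on $\mf p$, which gives the bound on the determinant.
\end{proof}

\begin{thebibliography}{99}

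\bibitem[Abuqrais(2026)]{abuqrais}
Abuqrais, M. (2026). Central limit theorems for sample Fréchet means of manifold-valued Markov chains. arXiv:2609.23258.

\bibitem[Abuqrais and Pigoli(2026)]{ap}
Abuqrais, M. and Pigoli, D. (2026). Autoregressive processes on Riemannian manifolds. arXiv:2606.24771.

\bibitem[Afsari(2011)]{afsari}
Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.}, 139:655--673.

\bibitem[Anderson(1959)]{anderson}
Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.}, 30:676--687.

\bibitem[Arnaudon and Li(2005)]{arnaudon}
Arnaudon, M. and Li, X.-M. (2005). Barycenters of measures transported by stochastic flows. \emph{Ann. Probab.}, 33:1509--1543.

\bibitem[Ballmann et~al.(1985)]{bgs}
Ballmann, W., Gromov, M. and Schroeder, V. (1985). \emph{Manifolds of Nonpositive Curvature}. Birkhäuser.

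\bibitem[Besson et~al.(1995)]{bcg}
Besson, G., Courtois, G. and Gallot, S. (1995). Entropies et rigidités des espaces localement symétriques de courbure strictement négative. \emph{Geom. Funct. Anal.}, 5:731--799.

\bibitem[Bhattacharya and Patrangenaru(2003)]{bp}
Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. \emph{Ann. Statist.}, 31:1--29.

\bibitem[Bridson and Haefliger(1999)]{bh}
Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.

\bibitem[Brown and Wegkamp(2002)]{brown}
Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. \emph{Econometrica}, 70:2035--2051.

\bibitem[Bulté and Sørensen(2024)]{bulte}
Bulté, M. and Sørensen, H. (2024). An autoregressive model for time series of random objects. arXiv:2405.03778.

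\bibitem[Douady and Earle(1986)]{douady}
Douady, A. and Earle, C. J. (1986). Conformally natural extension of homeomorphisms of the circle. \emph{Acta Math.}, 157:23--48.

\bibitem[Durrett(2019)]{durrett}
Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press.

\bibitem[Eberlein and O'Neill(1973)]{eo}
Eberlein, P. and O'Neill, B. (1973). Visibility manifolds. \emph{Pacific J. Math.}, 46:45--109.

\bibitem[Feuerverger(1993)]{feuerverger}
Feuerverger, A. (1993). A consistent test for bivariate dependence. \emph{Int. Statist. Rev.}, 61:419--433.

\bibitem[Helgason(1978)]{helgason78}
Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.

\bibitem[Helgason(1984)]{helgason84}
Helgason, S. (1984). \emph{Groups and Geometric Analysis}. Academic Press.

\bibitem[Jaffe(2024)]{jaffe}
Jaffe, A. Q. (2024). Fréchet means in infinite dimensions. arXiv:2410.17214.

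\bibitem[Kakutani(1948)]{kakutani}
Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224.

\bibitem[Lacey and Philipp(1990)]{lacey}
Lacey, M. T. and Philipp, W. (1990). A note on the almost sure central limit theorem. \emph{Statist. Probab. Lett.}, 9:201--205.

\bibitem[Lai and Wei(1983)]{laiwei}
Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.}, 13:1--23.

\bibitem[Petrov(1995)]{petrov}
Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

\bibitem[Rico and Schötz(2026)]{rico}
Rico, Z. F. and Schötz, C. (2026). Finite-sample bounds for Fréchet means of dependent data in metric spaces with curvature bounded above. arXiv:2610.13362.

\bibitem[Stromberg(1972)]{stromberg}
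Stromberg, K. (1972). An elementary proof of Steinhaus's theorem. \emph{Proc. Amer. Math. Soc.}, 36:308.

\bibitem[Xavier and Manton(2006)]{xavier}
Xavier, J. and Manton, J. H. (2006). On the generalization of AR processes to Riemannian manifolds. In \emph{Proc. IEEE International Conference on Acoustics, Speech and Signal Processing}.

\end{thebibliography}
\end{document}
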